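# On Approachability under Non-Convex Constraints: When It Is Possible and How to Achieve It

Claude

*Autonomous unpublished manuscript*

## Abstract

Blackwell's approachability theory describes the sets to which a player can steer her average payoff in a repeated game with vector payoffs. In many applications the average must also lie in a prescribed set at every stage. Fournier et al. (2021) characterized when this is possible for open convex constraint sets, and only sufficient conditions have been known otherwise. We give a necessary and sufficient condition for an arbitrary open constraint set that is to be respected with some positive margin. It covers both sure and high-probability constraints, and it comes with a strategy that retains Blackwell's $t^{-1/2}$ rate. Without a margin, we show that feasibility has no finite certificates in general. When payoffs are those of the mixed actions, obstacles cannot be jumped, and the target lies inside the constraint set, our characterization needs no margin.

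## 1 Introduction

Approachability (Blackwell, 1956) underlies many results on regret minimization, calibration and constrained reinforcement learning (Abernethy et al., 2011; Perchet, 2014; Miryoosefi and Jin, 2022). Two players repeat a game with vector payoffs, and Player 1 wants the running average $g_t$ to converge to a target set $A$. The classical theory does not restrict where the average goes on the way.

Consider, however, a deployed classifier whose running error rate, abstention rate and cost are audited after every round. Its operator has a long-run goal $A$, but must also keep $g_t$ in the set $D$ of averages that pass the audit. If the audit accepts any one of several profiles, say "accurate enough or cheap enough", then $D$ is not convex.

Fournier et al. (2021) introduced this problem and solved it for open convex $D$. In that case Player 1 needs the part of $A$ in $D$ to be approachable, and she needs a *safe action*, one whose payoffs all lie in $D$. Convexity lets her travel straight to the target and fall back on the safe action from anywhere. Without convexity she may have to detour around an obstacle, the opponent may block the detour, and the safe action may pull her into the obstacle. We therefore ask:

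> ***1. For which pairs $(A,D)$ can Player 1 approach $A$ while remaining in $D$?***
>
> ***2. When she can, do the obstacles slow the rate of convergence?***

**Contributions.** Section 3 identifies three difficulties. Testing against stationary opponents is insufficient. Sure and high-probability constraints differ. If the average may come arbitrarily close to the boundary of $D$, the feasible instances are not even recursively enumerable.

Section 4 answers both questions when the constraint is kept with some margin (Theorem 1). Our criterion uses three kinds of sets, each defined by a version of Blackwell's separation condition:

- a **harbor**, which Player 1 can enter and hold without randomizing;
- a **Blackwell set** inside the target;
- a **trap**, which Player 2 can hold for as long as the constraint is respected.

Player 1 succeeds exactly when she has a harbor and a Blackwell set such that every trap meeting the first also meets the second. She then converges at rate $O(t^{-1/2})$. For a constraint $\varphi(g_t)<r$ with $\varphi$ continuous, this settles the original margin-free problem at every level $r$ except one. Theorem 2 gives a margin-free characterization for the mixed-action model of online learning. Theorem 3 shows that, for polytope targets inside the constraint set, the high-probability criterion is effective.

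**Related Work.** Hou (1971) and Spinat (2002) proved that a closed set is approachable if and only if it contains a Blackwell set. Theorem 1 is the constrained counterpart of their result. The closest work is that of Fournier et al. (2021). Besides solving the convex case, they note that convexity cannot simply be dropped, consider a high-probability relaxation, and give sufficient conditions for non-convex $D$. To our knowledge, no necessary and sufficient condition has appeared since.

Several of our tools are adapted from elsewhere. The duality between backward-reachable sets and sets that the opponent can hold comes from differential games (Krasovskii and Subbotin, 1988; Cardaliaguet, 1996). As Soulaimani et al. (2009) related those games to unconstrained approachability. Switching to a safe rule when a randomized one drifts appears in Fournier et al. (2021) and in Bruyère et al. (2014). We prove the versions that we need directly.

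## 2 Problem Setup

The players have finite action sets $I$ and $J$. The payoff $U:I\times J\to\mathbb R^d$ is extended bilinearly to mixed actions. At stage $t$ the players simultaneously choose $i_t$ and $j_t$, possibly at random and knowing all past actions. Put $u_t=U(i_t,j_t)$ and $g_t=\frac1t\sum_{s\le t}u_s$.

Let $Z$ be the convex hull of the payoffs. Outside the examples, we scale so that $Z$ has diameter at most $2$. All sets are subsets of $Z$, and "open" means open relative to $Z$. The distance to the empty set is $\infty$. We write

$$S^r=\{z\in Z:\operatorname{dist}(z,S)<r\},\qquad R(x)=\{U(x,y):y\in\Delta(J)\}.$$

Throughout, the target $A$ is nonempty and compact and the constraint set $D$ is open. A strategy $\sigma$ *approaches* $A$ if for every $\varepsilon>0$ there is a $T$ such that, against every opponent,

$$\Pr[\operatorname{dist}(g_t,A)\le\varepsilon\text{ for all }t\ge T]\ge1-\varepsilon .$$

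**Definition 1 (Feasibility).** Let $C\subseteq Z$.

- $(A,C)$ is *surely feasible* if some strategy approaches $A$ and, against every opponent, keeps every $g_t$ in $C$ with probability one.
- $(A,C)$ is *feasible with high probability* if for every $\varepsilon>0$ there are a strategy and a $T$ such that, against every opponent,
$$\Pr[g_t\in C\text{ for all }t\ge1,\ \operatorname{dist}(g_t,A)\le\varepsilon\text{ for all }t\ge T]\ge1-\varepsilon. \tag{1}$$

In either sense, $(A,D)$ is feasible *with margin* if $(A,C)$ is feasible for some compact $C\subseteq D$.

**Remark (The Role of the Margin).** Let $D_r=\{\varphi<r\}$ for a continuous $\varphi$. If $(A,D_r)$ is feasible, then $(A,D_{r'})$ is feasible with margin for every $r'>r$. So the infimum of the feasible levels is the same with and without a margin, and the two notions can disagree only at that level.

**Definition 2 (Blackwell Set).** A nonempty compact set $S$ is a *Blackwell set* if for every $w\in Z$ and every point $z\in S$ nearest to $w$, some $x\in\Delta(I)$ satisfies

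$$\langle w-z,\,U(x,j)-z\rangle\le0\quad\text{for all }j\in J .$$

It is a *pure* Blackwell set if $x$ can always be taken to be a pure action. *Blackwell's rule* for $S$ plays, at stage $t+1$, such an $x$ for $w=g_t$.

## 3 What Goes Wrong Without Convexity?

A convex target is approachable if it can be reached against each stationary opponent. With obstacles this test fails.

**Observation 1.** *There is a game with a safe action, a connected $D$ and an approachable point $A\subseteq D$, in which Player 1 can achieve (1) against each stationary opponent known in advance, but $(A,D)$ is not feasible with high probability.*

Take the following game with $A=\{(1/2,0)\}$.

| | $j=1$ | $j=2$ |
|---|---|---|
| left | $(-1,0)$ | $(-1,0)$ |
| right | $(1,0)$ | $(1,0)$ |
| high | $(0,1)$ | $(0,-1/3)$ |
| low | $(0,1/3)$ | $(0,-1)$ |

To form $D$, remove from $Z$ the closed ball of radius $1/4$ about the origin and the closed balls of radius $1/10$ about $(1,0)$ and $(0,\pm1)$. The action "left" is safe.

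Against a known $y$, the mean heights of "high" and "low" differ by $2/3$. Hence some mixed action has mean $(0,1/3)$ or $(0,-1/3)$. After playing "left" for a long time, Player 1 can track the path $(-1,0)\to(0,\pm1/3)\to(1/2,0)$, which lies in $D$.

Now let $V$ be the cumulative second coordinate. An opponent who saw each action before replying could punish any first action other than "left", and could keep $|V|\le2/3$. By guessing, Player 2 does this for three stages with probability at least $1/8$. Afterwards he plays $j=2$ if $V\ge0$ and $j=1$ otherwise, which keeps $|V|\le1$. The cumulative first coordinate starts at $-1$ and must pass through $0$ on the way to the target. At that stage either $t=2$ and $V=0$, or $t=3$ and $|V|\le2/3$, or $t\ge4$. In every case $g_t$ is in the central ball.

Here Player 2 holds the average near the segment $[-1,0]\times\{0\}$, whose only exit lies inside an obstacle. This motivates the following definition.

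**Definition 3 (Trap).** Let $G$ be open. A nonempty compact set $F$ is a *$G$-trap* if for every $w\in Z$ and every point $z\in F$ that is nearest to $w$ and lies in $G$, some $y\in\Delta(J)$ satisfies

$$\langle w-z,\,U(i,y)-z\rangle\le0\quad\text{for all }i\in I .$$

Note that $Z$ itself is always a $G$-trap. The next example shows the cost of having to randomize.

**Observation 2.** *There is a pair that is feasible with high probability, with margin, but is not surely feasible. For this pair, violating the constraint with probability at most $\varepsilon$ forces a delay of order $\log(1/\varepsilon)$.*

Let $J=\{\pm1\}$. Player 1 has a safe action with payoff $(0,1,0)$ and four actions $(b,i)\in\{0,1\}\times\{\pm1\}$ with payoffs $(b,0,ij)$. Let $A=\{(1,0,0)\}$, and let $D$ be the $1/10$-neighborhood of the path $(0,1,0)\to(0,0,0)\to(1,0,0)$.

Player 1 can play the safe action until stage $N$, then $b=0$ until stage $100N$, and then $b=1$, always with a uniformly random sign. With probability tending to one as $N\to\infty$, she stays within $0.06$ of the path.

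Conversely, let Player 2 play uniformly, and suppose that $\operatorname{dist}(g_t,A)\le0.01$. With probability at least $2^{-t}$, each of the next $t$ payoffs has its last two coordinates summing to $1$. Then the first coordinate of $g_{2t}$ and the sum of its last two coordinates both exceed $0.49$, so $g_{2t}\notin D$. A strategy with violation probability at most $\varepsilon$ therefore has $\Pr[\operatorname{dist}(g_t,A)\le0.01]\le2^t\varepsilon$.

So Player 1 needs somewhere to wait, without randomizing, until single stages carry little weight.

**Definition 4 (Harbor).** For compact $K\subseteq D$, let $\rho(K)=\operatorname{dist}(K,Z\setminus D)$. A *harbor* is a pure Blackwell set $K\subseteq D$ that has an *opening*. An opening is a pure strategy for some finite number $T$ of stages under which every play satisfies

$$g_1,\dots,g_T\in D,\qquad \operatorname{dist}(g_T,K)^2+1/T<\rho(K)^2 .$$

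For example, if $K$ contains $R(i)$ for a pure action $i$, then repeating $i$ is an opening. General openings are allowed because the first few averages can jump over obstacles.

Our last observation explains why we ask for a margin. Its proof is in Appendix A.

**Observation 3 (No Certificates Without a Margin).** *Consider games with integer payoffs in which $D$ is a finite union of open rational polyhedra and $A$ is a single approachable rational point of $D$. In either sense of Definition 1, the set of feasible instances is not recursively enumerable.*

## 4 Reaching the Target through Retreat and Retry

Traps certify that Player 1 cannot get through. The following sets certify that she can.

**Definition 5 (Ladder).** For open sets $O\subseteq G$, let $W_0(O,G)=O$. Let $W_{k+1}(O,G)$ consist of $W_k(O,G)$ and all $z$ for which some $x\in\Delta(I)$ and $\lambda\in(0,1)$ satisfy

$$(1-\mu)z+\mu R(x)\subseteq G\ \text{ for all }\mu\in[0,\lambda],\qquad (1-\lambda)z+\lambda R(x)\subseteq W_k(O,G).$$

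Put $W(O,G)=\bigcup_kW_k(O,G)$.

Our strategy uses a harbor $K$, a Blackwell set $B\subseteq A$ and a ladder from $K$ to $B^\eta$. The constants $\kappa,L,t_1$ and the compact set $Q$ are chosen in Appendix B.1.

> **Algorithm 1: Retreat and Retry**
>
> 1. **Open.** Play the opening of $K$.
> 2. **Retreat.** Play the pure Blackwell rule for $K$ until $t\ge t_1$ and $\operatorname{dist}(g_t,K)\le\kappa$.
> 3. **Travel.** From the current stage $t$, descend the ladder by the strategy of Lemma 3. Go to line 4 when the average enters $B^\eta$. *Abort* if, before that, it leaves $Q$ or stage $Lt$ is reached.
> 4. **Hold.** Play Blackwell's rule for $B$. *Abort* if the average leaves $B^{2\eta}$.
> 5. **After an abort.** For a sure constraint, return to line 2. For a high-probability constraint, play Blackwell's rule for $B$ forever.

**Theorem 1.** *Fix one of the two senses of feasibility. For a harbor $K$, put*

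$$G=K^{\rho(K)}\ \text{ in the sure case},\qquad G=D\ \text{ in the high-probability case}.$$

*The following are equivalent.*

1. *$(A,D)$ is feasible with margin.*
2. *There are a harbor $K$ and a Blackwell set $B\subseteq A\cap G$ such that every $G$-trap that meets $K$ also meets $B$.*
3. *There are a harbor $K$, a Blackwell set $B\subseteq A$, a number $\eta>0$ and an integer $k$ such that $B^{3\eta}\subseteq G$ and $K\subseteq W_k(B^\eta,G)$.*

*When they hold in the sure case, Algorithm 1 never leaves $D$ and has $\mathbb E\operatorname{dist}(g_t,A)=O(t^{-1/2})$. In the high-probability case, for each $\varepsilon\in(0,1/2)$ it can be tuned to leave $D$ with probability at most $\varepsilon$ and to have*

$$\mathbb E\operatorname{dist}(g_t,A)=O\!\left(t^{-1/2}+\log(1/\varepsilon)/t\right).$$

*The constants depend only on $(U,A,D)$.*

The rate $t^{-1/2}$ is optimal even without constraints, as matching pennies shows. The delay $\log(1/\varepsilon)$ is unavoidable by Observation 2.

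We now outline the ideas. For sufficiency, the points that lie on no level of the ladder form a trap. If no trap meets $K$ while missing $B$, compactness puts all of $K$ on one finite level. An attempt to travel that begins at stage $t$ then fails with probability exponentially small in $t$. In the sure case, all travel takes place in a tube around $K$. The pure rule increases the distance to $K$ only by a vanishing amount, so every failed attempt can be undone without risk.

For necessity, take the limit points of the averages along all histories that a successful strategy can produce, however unlikely. These form a harbor. If a trap met this harbor and missed $B$, Player 2 could wait near the trap until any deadline and then push the average away from $A$.

In online learning, payoffs are often those of the mixed actions (Abernethy et al., 2011). In this *mixed-action game*, Player 1 deterministically chooses $x_t\in\Delta(I)$, Player 2 replies with $y_t\in\Delta(J)$, and $u_t=U(x_t,y_t)$. If obstacles may not be jumped, neither the margin nor the opening is needed.

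**Theorem 2.** *Let $A\subseteq D$. In the mixed-action game, the following are equivalent.*

1. *Player 1 can ensure that every segment $[g_t,g_{t+1}]$ lies in $D$ and that $\operatorname{dist}(g_t,A)\to0$ uniformly over opponents.*
2. *There are $x\in\Delta(I)$ and a Blackwell set $B\subseteq A$ such that every $D$-trap that meets $R(x)$ also meets $B$.*

*When they hold, she can ensure $\operatorname{dist}(g_t,A)=O(t^{-1/2})$.*

Finally, harbors and traps can be replaced by finite unions of balls. This gives the following contrast with Observation 3.

**Theorem 3.** *Let $U$ be rational and let $A$ be an approachable rational polytope. Consider feasibility with high probability, with sets and functions that are semialgebraic over $\mathbb Q$.*

1. *The instances with $A\subseteq D$ that are feasible with margin are recursively enumerable.*
2. *For continuous $\varphi$, the level $r^*=\inf\{r>\max_A\varphi:(A,\{\varphi<r\})\text{ is feasible}\}$ can be computed to any given accuracy.*

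## 5 Discussion

With any positive margin, approachability under arbitrary constraints is governed by Blackwell's separation condition and a finite opening. Obstacles can make a target unreachable or delay the approach, but they do not change the exponent of convergence. Several questions remain.

**The Critical Level.** Theorem 1 does not decide instances in which the average must come arbitrarily close to the boundary of $D$. Observation 3 rules out finite certificates for these in general. Fournier et al. (2021) need no margin when $D$ is convex, and other special classes may not need one either.

**Computation.** Theorem 3 gives no running time, and we do not know whether it extends to sure constraints. We also have no general bound on the length of the opening or the height of the ladder.

**Limited Feedback.** Our strategies observe the current average. It is open how to define harbors and traps under partial monitoring.

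## 6 Other Related Work

### 6.1 Approachability and Differential Games

Vieille (1992) used differential games of fixed duration to study weak approachability. As Soulaimani et al. (2009) identified Blackwell sets with discriminating domains. These limit games involve mixed actions only. A sure constraint also restricts histories of vanishing probability, which is why our criterion has both a pure and a mixed separation condition.

### 6.2 Constraints in Sequential Decisions

Mannor et al. (2009) study online learning with constraints on long-run averages. Conservative bandits (Wu et al., 2016) impose one linear constraint on cumulative reward at all times. Beyond-worst-case synthesis (Bruyère et al., 2014; Clemente and Raskin, 2015) combines a sure objective with a stochastic one. Its mean-payoff objectives constrain limits of the average, whereas we constrain every stage.

## Appendix A. Missing Details from Section 3

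### A.1 Proof of Observation 3

The deterministic two-counter machines that never halt, started with empty counters, do not form a recursively enumerable set (Minsky, 1967). Each transition of such a machine increments a counter, decrements a positive counter, or confirms that a counter is zero. We may assume that every transition changes the state, and that each zero test leads to a non-initial state entered in no other way.

Given a machine, we build a game with $J=\{\pm1\}$. The cumulative payoff has coordinates $n_1,n_2,n_3,\omega,c_1,c_2$, and a coordinate $v_q$ for each state $q$. Player 1 has the following actions.

- Action $\alpha$ adds $1$ to $n_1$.
- Action $\beta$ adds $1$ to $n_2$ and to $v_{q_0}$, where $q_0$ is the initial state.
- For each transition $p\to q$, an action subtracts $1$ from $v_p$, adds $1$ to $v_q$, and applies the transition's change to $(c_1,c_2)$.
- Two *coin* actions $i=\pm1$ add $1$ to $n_3$ and $ij$ to $\omega$.

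The constraint at stage $t$ is that $|\omega|<t/4$ and that at least one of the following holds.

- **(Start)** $n_1>0.9t$.
- **(Run)** $2n_1/3<n_2<3n_1/2$, both $c_l>-n_1/2$, and there is a state $q$ such that $|v_p-\mathbf 1[p=q]\,n_1|<n_1/2$ for all $p$. If $q$ follows a zero test of counter $l$, we also require $c_l<n_1/2$.
- **(End)** $n_3>0.9t$.

After division by $t$, this defines a finite union $D$ of open rational polyhedra. The target is the unit vector in coordinate $n_3$. It lies in $D$ and is approached by uniformly random coins.

*Suppose that the machine never halts.* Player 1 plays $\alpha$ and then $\beta$. At each later stage $t+1$, she plays a uniformly random coin if $|\omega|+1<(t+1)/4$, and otherwise the next transition of the machine. Then (Run) and $|\omega|<t/4$ hold at every stage $t\ge2$. Along the coin stages, $\omega$ is a simple random walk whose law does not depend on the opponent. So almost surely only finitely many transitions are played, and the average converges to the target. The pair is surely feasible.

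*Suppose that the machine halts after $N$ transitions.* Consider a play that respects the constraint and reaches (End). Its first action must be $\alpha$, and one step cannot lead from (Start) to (End). Under (Start) we have $n_2<n_1/9$, so a step into (Run) requires $n_1/9+1>2n_1/3$, that is, $n_1=1$. Thus the play begins with $\alpha,\beta$.

From then until (End) is reached, another $\alpha$ or $\beta$ would violate the constraint, and so would any transition other than the machine's next one. Hence $t-n_3\le N+2$ before (End).

Let Player 2 play uniformly. With probability at least $2^{-(N+2)}$, none of the first $N+2$ coin stages decreases $\omega$. On that event, reaching (End) with $n_3\le N+2$ gives $\omega=n_3>0.9t$. Reaching $n_3=N+2$ before (End) gives $\omega\ge t/2$. Both violate the constraint. So (1) fails for small $\varepsilon$, and the pair is infeasible in both senses. ∎

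## Appendix B. Missing Details from Section 4

### B.1 Proof of Theorem 1

We use five lemmas, proved in Sections B.2 to B.6. The first is Blackwell's estimate with an exponential tail.

**Lemma 1 (Holding a set).** *Let $S$ be nonempty and compact. Let $d_s=\operatorname{dist}(g_s,S)$, attained at $z_s$. Fix a history of length $t\ge1$ and a stopping time $\nu\ge t$. Suppose that $\langle g_s-z_s,u_{s+1}-z_s\rangle$ has nonpositive conditional expectation whenever $t\le s<\nu$. Then for all $s\ge t$ and $b>0$,*

$$\Pr[s\le\nu,\ d_s\ge (t/s)d_t+b]\le2e^{-b^2s/8}. \tag{2}$$

*If the inner products are always nonpositive, then for $t\le s\le\nu$,*

$$d_s^2\le (t/s)^2d_t^2+4(s-t)/s^2\le d_t^2+1/t. \tag{3}$$

The next two lemmas also hold with the players exchanged.

**Lemma 2 (Ladders and traps).** *Let $O\subseteq G$ be open.*

*(a) Each $W_k(O,G)$ is open, and $Z\setminus W(O,G)$ is empty or is a $G$-trap.*

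*(b) Let $z$ belong to a $G$-trap $F$ and let $\lambda\in(0,1)$. If $(1-\mu)z+\mu R(x)\subseteq G$ for all $\mu\in[0,\lambda]$, then $(1-\lambda)z+\lambda R(x)$ meets $F$.*

**Lemma 3 (Descending a ladder).** *For every compact $S\subseteq W(O,G)$ there are compact sets $Q\subseteq G$ and $O'\subseteq O$, a number $c>0$ and integers $L\ge2$ and $t_0$ with the following property. After any history with $t\ge t_0$ and $g_t\in S$, Player 1 has a strategy under which, with probability at least $1-e^{-ct}$ against every opponent, the average reaches $O'$ by stage $Lt$ and stays in $Q$ until then.*

Call a history *$\sigma$-possible* if each action of Player 1 in it has positive probability under $\sigma$, given the preceding stages. Let $K(\sigma)$ be the set of limits of the final averages of $\sigma$-possible histories whose lengths tend to infinity.

**Lemma 4 (Limit sets are harbors).** *$K(\sigma)$ is a pure Blackwell set, and $\operatorname{dist}(g_t,K(\sigma))\to0$ uniformly over $\sigma$-possible histories. If all $\sigma$-possible averages lie in a compact subset of $D$, then $K(\sigma)$ is a harbor.*

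Write $W'$ for the ladder of Player 2. For compact $C$, define

$$B(C)=Z\setminus W'\big(Z\setminus(A\cap C),\,Z\big).$$

Then $B(C)\subseteq A\cap C$. By Lemma 2(a) with the players exchanged, $B(C)$ is empty or is a Blackwell set.

**Lemma 5 (Traps are fatal).** *Let $C\subseteq G$ with $C$ compact and $G$ open, and let $F$ be a $G$-trap disjoint from $B(C)$. There are $\varepsilon>0$ and $t_0$ with the following property. After any history with $t\ge t_0$ and $\operatorname{dist}(g_t,F)\le\varepsilon$, and for any $T$, Player 2 can hold to at most $1/2$ the probability of*

$$\mathcal E=\{\operatorname{dist}(g_s,C)\le\varepsilon\text{ for all }s\ge t,\ \ \operatorname{dist}(g_s,A)\le\varepsilon\text{ for all }s\ge T\}.$$

We now prove the implications in turn.

**(1 ⇒ 2), sure case.** Let $\sigma$ approach $A$ and stay in a compact subset of $D$. Every $\sigma$-possible history has positive probability against the uniform opponent, so $K=K(\sigma)$ is a harbor by Lemma 4. Put $B=B(K)$, which is contained in $A\cap K$.

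Suppose that a $G$-trap $F$ meets $K$ and misses $B$. Take $\varepsilon$ and $t_0$ from Lemma 5 with $C=K$. Choose a $\sigma$-possible history $h$ of length $t\ge t_0$ that ends within $\varepsilon$ of $F$. We can take $t$ so large that all $\sigma$-possible averages from stage $t$ on are within $\varepsilon$ of $K$.

By playing his actions in $h$, Player 2 produces $h$ with some probability $p>0$. By Lemma 5, for every $T$ he can therefore make $\operatorname{dist}(g_s,A)>\varepsilon$ for some $s\ge T$ with probability at least $p/2$. This is impossible because $\sigma$ approaches $A$. So every $G$-trap that meets $K$ meets $B$. Taking $F=Z$ shows that $B$ is nonempty, and hence a Blackwell set.

**(1 ⇒ 2), high-probability case.** Let $(A,C)$ be feasible with $C\subseteq D$ compact. Call a history *good* if its averages lie in $C$ and, for every $\varepsilon>0$, some continuation strategy and some $T$ achieve (1) conditionally on it. The empty history is good.

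Let $h$ be good. Along some sequence $\varepsilon\to0$, the corresponding continuations all give probability at least $1/|I|$ to the same first action $i$. For each $j$, their failure probability conditional on $(h,i,j)$ is at most $|I|\varepsilon$. So $(h,i,j)$ is good for every $j$. By induction, there is a pure strategy $\sigma^*$ all of whose possible histories are good.

By Lemma 4, $K=K(\sigma^*)$ is a harbor. Put $B=B(C)$. If a $D$-trap met $K$ and missed $B$, there would be arbitrarily long good histories ending arbitrarily close to it. This contradicts Lemma 5. Again $F=Z$ shows that $B$ is nonempty.

**(2 ⇒ 3).** Choose $\eta>0$ with $B^{3\eta}\subseteq G$. By Lemma 2(a), $Z\setminus W(B^\eta,G)$ is empty or is a $G$-trap. It misses $B$, so it misses $K$. The sets $W_k(B^\eta,G)$ are open and increasing, so one of them contains the compact set $K$.

**(3 ⇒ 1), parameters.** Choose $\kappa>0$ such that the closed $\kappa$-neighborhood $S$ of $K$ lies in $W_k(B^\eta,G)$. Take $Q,c,L,t_0$ from Lemma 3 for $S$. Enlarge $Q$ to include $S$ and the closure of $B^{2\eta}$. It is still a compact subset of $G$. We take $t_1\ge t_0$.

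Let $T$ be the length of the opening, which has finitely many plays. During the first retreat, (3) gives

$$\operatorname{dist}(g_s,K)^2\le\operatorname{dist}(g_T,K)^2+1/T<\rho(K)^2.$$

So the opening and the first retreat stay in a compact subset of $D$ that does not depend on $t_1$. We also have the following three facts.

- By (3), a retreat begun at stage $t$ has $\operatorname{dist}(g_s,K)^2\le4t^2/s^2+4/s$. It therefore ends by stage $\max(t_1,L't)$, where $L'$ depends only on $\kappa$.
- By Lemma 3, a travel phase begun at stage $t$ aborts with probability at most $e^{-ct}$. It ends by stage $Lt$.
- By (2), a hold phase begun at any given stage aborts at stage $s$ with probability at most $2e^{-\eta^2s/8}$.

**(3 ⇒ 1), high-probability case.** The probability of an abort is at most

$$e^{-ct_1}+\sum_{s\ge t_1}2e^{-\eta^2s/8}.$$

This is at most $\varepsilon/2$ for some $t_1=O(\log(1/\varepsilon))$ with $t_1\ge L'T$. Without an abort, the play stays in a compact subset of $D$ that does not depend on $\varepsilon$. In any event, Blackwell's rule for $B$ is played forever from some stage no later than $Lt_1$. By (2), the strategy approaches $A$ and satisfies $\mathbb E\operatorname{dist}(g_s,B)\le2Lt_1/s+O(s^{-1/2})$.

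**(3 ⇒ 1), sure case.** We first check the constraint. Since $Q\subseteq K^{\rho(K)}$ is compact, $\delta=\max_{z\in Q}\operatorname{dist}(z,K)$ is less than $\rho(K)$. Fix $t_1$ so large that

$$(\delta+2/t_1)^2+1/t_1<\rho(K)^2 .$$

Travel and hold phases stay in $Q$ until they abort. Stage $t$ moves the average by at most $2/t$, so at an abort it is within $\delta+2/t_1$ of $K$. By (3), the left side of the display bounds the squared distance to $K$ throughout the next retreat. Hence all averages lie in one compact subset of $D$.

We next prove convergence. At least one stage separates consecutive aborts, so at most one travel phase and one hold phase begin at each stage. The probability of an abort at stage $n$ or later is therefore at most

$$\sum_{t\ge n/L}e^{-ct}+\sum_{s\ge n}2s\,e^{-\eta^2s/8}=O(e^{-c'n})$$

for some $c'>0$, uniformly over opponents. So almost surely there is a final hold phase. Let $\tau$ be the stage at which it begins. If the last abort is at stage $n$ (put $n=T$ if there is none), then $\tau\le L\max(t_1,L'n)$. Thus $\tau$ has a uniformly exponential tail, and

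$$\sum_t\Pr[\text{a hold phase begins at }t]\le\mathbb E\tau=O(1).$$

Apply (2) to each hold phase that begins at a stage $t\le\sqrt s$. This gives

$$\Pr\big[\operatorname{dist}(g_s,B)\ge2/\sqrt s+b\big]\le\Pr[\tau>\sqrt s]+2\,\mathbb E[\tau]\,e^{-b^2s/8}.$$

Summing over $s$ with $b$ fixed shows that the strategy approaches $B\subseteq A$. Integrating over $b\in[0,2]$ gives $\mathbb E\operatorname{dist}(g_s,A)=O(s^{-1/2})$. ∎

### B.2 Proof of Lemma 1

Let $t\le s<\nu$. Put $Y_s=sd_s$, $v=s(g_s-z_s)$ and $\xi=u_{s+1}-z_s$. Then $\|v\|=Y_s$, $\|\xi\|\le2$ and

$$Y_{s+1}^2\le\|v+\xi\|^2\le Y_s^2+2\langle v,\xi\rangle+4 .$$

If the inner products are always nonpositive, summing gives the first inequality in (3). The second follows from $4t(s-t)\le s^2$.

For (2) we use the hyperbolic cosine, as in Pinelis (1994). Write $\langle v,\xi\rangle=2Y_s\theta$ with $\theta\in[-1,1]$, taking $\theta=0$ if $Y_s=0$. The conditional mean of $\theta$ is nonpositive, and

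$$Y_{s+1}^2\le\tfrac{1+\theta}2(Y_s+2)^2+\tfrac{1-\theta}2(Y_s-2)^2 .$$

For $a>0$, the function $r\mapsto\cosh(a\sqrt r)$ is increasing and convex on $[0,\infty)$. So the conditional expectation of $\cosh(aY_{s+1})$ is at most

$$\tfrac12\cosh(a(Y_s+2))+\tfrac12\cosh(a(Y_s-2))=\cosh(aY_s)\cosh(2a)\le e^{2a^2}\cosh(aY_s).$$

It follows that $\mathbb E[\cosh(aY_s)\mathbf 1\{s\le\nu\}]\le e^{2a^2s+aY_t}$. Markov's inequality bounds the probability in (2) by $2e^{2a^2s-abs}$. Take $a=b/4$. ∎

### B.3 Proof of Lemma 2

We first record an inequality. If $u,z\in Z$, $\langle w-z,u-z\rangle\ge c>0$ and $0<\lambda<c/2$, then

$$\|(1-\lambda)z+\lambda u-w\|^2\le\|z-w\|^2-2\lambda c+4\lambda^2<\|z-w\|^2. \tag{4}$$

Given $(z,x,\lambda)$, call $\bigcup_{\mu\in[0,\lambda]}((1-\mu)z+\mu R(x))$ the *cone* and $(1-\lambda)z+\lambda R(x)$ its *base*. Both are compact.

**(a)** Moving $z$ by a small amount moves the cone and base by no more than that amount. So each $W_k$ is open, by induction.

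Let $F=Z\setminus W(O,G)$, and suppose that the trap condition fails for some $w$ with nearest point $z\in F\cap G$. By the minimax theorem, there are $x$ and $c>0$ such that $\langle w-z,u-z\rangle\ge c$ for all $u\in R(x)$. For small $\lambda$ the cone lies in $G$. By (4), every point of the base is closer to $w$ than $z$ is, so the base misses $F$. By compactness the base lies in some $W_k$. Then $z\in W_{k+1}$, a contradiction.

**(b)** Take $N$ so large that the $2/\sqrt N$-neighborhood of the cone lies in $G$. Put $p_N=z$. For $N\le s<N'=\lfloor N/(1-\lambda)\rfloor$, let

$$p_{s+1}=\frac{s\,p_s+U(x,y_s)}{s+1},$$

where $y_s$ is given by the trap condition for $w=p_s$.

This is well defined by induction. Indeed, $p_s\in(N/s)z+(1-N/s)R(x)$ lies in the cone, and the calculation for (3) gives $\operatorname{dist}(p_s,F)\le1/\sqrt N$. So the points of $F$ nearest to $p_s$ lie in $G$. As $N\to\infty$, any limit point of $p_{N'}$ lies both in $F$ and in the base. ∎

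### B.4 Proof of Lemma 3

The conclusion passes to compact subsets and to finite unions of sets $S$. So it suffices to prove, by induction on $k$, that every $z\in W_k$ has a compact neighborhood for which it holds. For $k=0$, take a compact neighborhood inside $O$.

Let $z\in W_{k+1}\setminus W_k$, with witnesses $x$ and $\lambda$. Choose $\theta>0$ such that the closed $3\theta$-neighborhood $Q_0$ of the cone lies in $G$ and the closed $3\theta$-neighborhood $S_0$ of the base lies in $W_k$. If $\|g_t-z\|\le\theta$, Player 1 plays $x$ until stage $t'=\lfloor t/(1-\lambda)\rfloor$. For $t<s\le t'$,

$$g_s=\frac ts\,g_t+\Big(1-\frac ts\Big)U(x,\bar y_s)+\frac{M_s}s,\qquad M_s=\sum_{l=t+1}^s\big(u_l-U(x,j_l)\big),$$

where $\bar y_s$ is the empirical distribution of $j_{t+1},\dots,j_s$.

The process $M_s$ is a martingale with bounded increments, and $t'-t=O(t)$. Apply the Azuma–Hoeffding inequality in each coordinate and take a union bound. For some $c'>0$ and all large $t$, we get $\max_s\|M_s\|\le\theta t$ with probability at least $1-e^{-c't}$.

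Moreover, $1-t/s\le\lambda$ for these $s$, and $1-t/t'\to\lambda$ as $t\to\infty$. So on this event, for large $t$, every $g_s$ lies in $Q_0$ and $g_{t'}\in S_0$. Player 1 continues with the strategy for $S_0$ given by the induction hypothesis. The two failure probabilities sum to at most $e^{-ct}$ for a smaller $c$ and all large $t$. ∎

### B.5 Proof of Lemma 4

The set $K=K(\sigma)$ is the decreasing intersection, over $t$, of the closures of the sets of $\sigma$-possible averages at stages $t$ and later. So it is nonempty and compact, and the uniform convergence follows by compactness.

Suppose that the pure Blackwell condition fails for some $w$ with nearest point $z\in K$. Then there are $c>0$ and replies $j(i)$ such that $\langle w-z,U(i,j(i))-z\rangle\ge c$ for all $i$. Fix $0<\lambda<\min(1,c/2)$.

Take $\sigma$-possible histories of lengths $t_n\to\infty$ whose averages tend to $z$. Extend each to length $\lfloor t_n/(1-\lambda)\rfloor$ by repeatedly appending a pair $(i,j(i))$ with $i$ in the current support of $\sigma$. The extensions are $\sigma$-possible. Their averages have a limit point $(1-\lambda)z+\lambda u\in K$ with $u\in Z$ and $\langle w-z,u-z\rangle\ge c$. By (4), this contradicts the choice of $z$.

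Finally, suppose that all $\sigma$-possible averages lie in a compact subset of $D$. Then $K\subseteq D$ and $\rho(K)>0$. Any pure strategy that always picks an action in the support of $\sigma$ is an opening when run for sufficiently many stages. ∎

### B.6 Proof of Lemma 5

Choose $\theta>0$ such that $C^{3\theta}\subseteq G$ and the closed $2\theta$-neighborhood $S$ of $F$ misses $B(C)$. Then $S\subseteq W'(Z\setminus(A\cap C),Z)$. By Lemma 3 for Player 2, there is a compact set $O'$ disjoint from $A\cap C$ that he can reach from $S$ with probability at least $3/4$, starting at any sufficiently late stage. By compactness, we can choose $\varepsilon\in(0,\theta]$ such that every point of $O'$ is more than $\varepsilon$ away from $A$ or from $C$.

Let $T'=\max(T,t)$. Let $\nu$ be the first stage $s\ge t$ at which $s=T'$, or $\operatorname{dist}(g_s,C)>\varepsilon$, or $\operatorname{dist}(g_s,F)\ge2\theta$. For $s<\nu$, the points of $F$ nearest to $g_s$ lie in $C^{3\theta}\subseteq G$. Player 2 then plays the $y$ given by the trap condition for $w=g_s$. By (2), if $t_0$ is large,

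$$\Pr[\operatorname{dist}(g_s,F)\ge2\theta\text{ for some }s\in[t,\nu]]\le\sum_{s\ge t}2e^{-\theta^2s/8}\le\tfrac14 .$$

Outside this event, $\mathcal E$ implies that $\nu=T'$ and $g_{T'}\in S$. In that case Player 2 switches to the strategy that reaches $O'$, and reaching $O'$ rules out $\mathcal E$. Hence $\Pr[\mathcal E]\le\frac14+\frac14$. ∎

### B.7 Proof of Theorem 2

In the mixed-action game, the martingale in the proof of Lemma 3 is zero. So that lemma holds with certainty, for either player. Also, (3) applies to Blackwell's rule for any Blackwell set.

**(2 ⇒ 1).** Choose $\eta$ with $B^{3\eta}\subseteq D$. By Lemma 2(a) and the hypothesis, $R(x)\subseteq W(B^\eta,D)\subseteq D$. Player 1 plays $x$ for $t_1$ stages, during which all segments lie in the convex set $R(x)$. She then descends the ladder into $B^\eta$ and plays Blackwell's rule for $B$.

If $t_1>\eta^{-2}$, then (3) keeps this last phase in $B^{2\eta}$ and gives the rate. So for large $t_1$, all averages lie in a compact subset of $D$ that does not depend on $t_1$. After stage $t_1$, consecutive averages differ by at most $2/t_1$. For large $t_1$, the segments between them therefore lie in $D$.

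**(1 ⇒ 2).** Let $x$ be the first action of a successful strategy, and put $B=B(Z)\subseteq A$. Suppose that a $D$-trap $F$ meets $R(x)$ and misses $B$. Player 2 can make $g_1\in F$.

Suppose that $g_t\in F$ and that Player 1 next plays $x'$. Since her strategy is successful against every reply, the cone of $(g_t,x',1/(t+1))$ lies in $D$. By Lemma 2(b), some reply gives $g_{t+1}\in F$. So Player 2 can stay in $F$ until any stage.

Since $F\subseteq W'(Z\setminus A,Z)$, Lemma 3 then lets him reach a fixed compact set disjoint from $A$ at arbitrarily late stages. This contradicts uniform convergence. Taking $F=Z$ shows that $B$ is nonempty. ∎

### B.8 Proof of Theorem 3

Call a set *simple* if it is the intersection with $Z$ of a finite union of closed balls with rational centers and radii.

**Lemma 6 (Simple sets suffice).** *Let $G$ be open, and let a nonempty compact set $S$ satisfy the pure Blackwell condition, or the trap condition, at every point of $S\cap G$. For each rational $\delta>0$ there is a simple set $S'$ with $S^{\delta/2}\subseteq S'\subseteq S^{2\delta}$ that satisfies the same condition at every $z\in S'$ with $\{z\}^{2\delta}\subseteq G$.*

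*Proof.* Let $N\subseteq Z$ be a finite set of rational points within Hausdorff distance $\beta<\delta/2$ of $S$. Put $S'=\{z\in Z:\operatorname{dist}(z,N)\le\delta\}$. The inclusions are immediate.

Let $w\in Z\setminus S'$, and let $z$ be a point of $S'$ nearest to $w$, with $\{z\}^{2\delta}\subseteq G$. Then $z=a+\delta n$, where $a\in N$ is nearest to $w$ and $n=(w-a)/\|w-a\|$. Since $\operatorname{dist}(z,N)=\delta$, we have $\operatorname{dist}(z,S)\ge\delta-\beta$.

Let $v=(a+z)/2$, and let $p\in S$ be nearest to $v$. Then $\|p-v\|\le\delta/2+\beta$. By the parallelogram law,

$$\|p-a\|^2=2\|p-v\|^2+\delta^2/2-\|p-z\|^2\le4\delta\beta+\beta^2 .$$

Choose $\beta$ so small that this forces $\|p-a\|<\min(\delta,\delta^2/8)$. Then $p\in G$, so the condition for $S$ gives an action whose payoffs $u$ all satisfy $\langle v-p,u-p\rangle\le0$. For these payoffs,

$$\tfrac\delta2\langle n,u-a\rangle=\langle v-a,u-a\rangle\le4\|p-a\|\le\delta^2/2 .$$

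Hence $\langle n,u-z\rangle\le0$, which is the required condition at $z$. ∎

We use two published facts: a closed convex approachable set is a Blackwell set (Blackwell, 1956), and the first-order theory of the reals is decidable (Tarski, 1951).

**Part 1.** An *upper certificate* consists of a simple harbor with its opening, a rational $\eta$ and an integer $k$ that satisfy condition 3 of Theorem 1 with $B=A$. Each candidate can be checked by Tarski's procedure, and a valid one proves feasibility with margin.

Conversely, suppose that the instance is feasible with margin. Condition 2 remains true when $B$ is enlarged to $A$, so condition 3 holds with $B=A$ and a rational $\eta$. Apply Lemma 6 to the harbor, with $G=Z$ and a small $\delta$. The resulting simple set still lies in the open set $W_k$, and the strict inequality for the opening is preserved. So an upper certificate exists.

**Part 2.** Put $r_0=\max_A\varphi$ and $D_r=\{\varphi<r\}$. By Part 1 and the remark in Section 2, every rational $r>r^*$ has an upper certificate. Conversely, an upper certificate for $D_r$ implies $r\ge r^*$.

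For rational $r>r_0$, put $C=\{\varphi\le r\}$. A *lower certificate* consists of a rational $\theta>0$, a simple set $F'$ and integers $1\le t_0\le T$ such that:

- $F'$ is a $C^{2\theta}$-trap and $\operatorname{dist}(F',A)>2\theta$;
- $\sum_{s\ge t_0}2e^{-\theta^2s/8}<1/2$;
- every pure $T$-stage strategy has a play that leaves $C$ or has $g_t\in F'$ for some $t\in[t_0,T]$.

Valid lower certificates can be enumerated.

*A lower certificate implies $r\le r^*$.* Otherwise $(A,C)$ is feasible. The strategy $\sigma^*$ from Section B.1 then yields a good history with $t\ge t_0$ and $g_t\in F'$. From there, let Player 2 follow the trap condition for as long as $g_s\in C$ and $\operatorname{dist}(g_s,F')<\theta$. By (2), with probability more than $1/2$ the average either leaves $C$ or stays within $\theta$ of $F'$ forever. In the second case it stays more than $\theta$ away from $A$. So the history is not good, a contradiction.

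*Every rational $r\in(r_0,r^*)$ has a lower certificate.* Choose $r'\in(r,r^*)$ and $\eta$ with $A^{3\eta}\subseteq D_{r'}$. Put $F=Z\setminus W(A^\eta,D_{r'})$. This set is nonempty, since otherwise $D_{r'}=Z$ would be feasible. So $F$ is a $D_{r'}$-trap. For small $\delta$ and $\theta$, Lemma 6 gives a simple $F'\supseteq F^{\delta/2}$ that meets the first requirement. Choose $t_0$ to meet the second.

If no $T$ met the third, König's lemma would give a pure strategy $\sigma$ whose plays stay in $C$ and avoid $F'$ from stage $t_0$ on. By Lemma 4, $K(\sigma)$ would be a harbor for $D_{r'}$. It would miss $F$, and so would lie in some $W_k(A^\eta,D_{r'})$. Theorem 1 would then make $(A,D_{r'})$ feasible, contradicting $r'<r^*$.

Finally, $r_0$ is a computable lower bound on $r^*$. Enumerating both kinds of certificates therefore produces upper and lower bounds that converge to $r^*$. ∎
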